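\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\title{Global optimality of a barrier direct search on generic quadratic
biobjective problems with disjoint obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct search methods that keep infeasible points sometimes find parts of a Pareto front that feasible methods miss, but their analyses only establish stationarity. This work proves a global guarantee. The method keeps the points that are nondominated for the objectives and the constraint violation, under a fixed and sufficiently large barrier threshold, and polls all of them along fixed directions. In dimension at least three, it converges to the entire global Pareto front of almost every problem with two strongly convex quadratic objectives and any number of quadratic constraints that exclude pairwise disjoint regions. The constraints may be nonconvex, and the structure may be concealed by an unknown smooth change of variables. With signed constraint values, the guarantee covers almost every triple of quadratic functions that has a strongly convex nonnegative combination, including generic Celis--Dennis--Tapia problems. The result holds in the presence of duality gaps. It fails on an open set of instances if infeasible points are discarded, and also if there are four objectives.
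\end{abstract}

\section{Introduction}

The problem studied here is
\[
MOP:\quad \min_{x\in\Omega} f(x)=(f_1(x),\dots,f_m(x))^\top,\qquad
\Omega=\{x\in\X: c_j(x)\le 0,\ j\in\mathcal J\},
\]
where only the values of $f$ and $c$ are available. No point outside $\X\subset\R^n$ is accepted. The finitely many constraints $c_j$ may be violated along the way, and their violation is measured by $h(x)=\sum_{j}\max\{c_j(x),0\}^2$.

Bigeon, Le Digabel and Salomon~\cite{BLS22} equip DMulti-MADS~\cite{BLS21} with two treatments of such constraints. The two-phase extreme barrier abandons the infeasible region once it has left it. The progressive barrier, which goes back to~\cite{AD09} and to filter methods~\cite{AD04,FL02}, continues to poll nondominated infeasible points. On two of their engineering problems, the second method finds portions of the front that the first one misses. Their theory does not separate the two: for feasible iterates, both are shown to produce Pareto--Clarke critical points.

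Other analyses of constrained direct search also establish stationarity~\cite{ADDLT26,CMVV11,LLR16,SC24}, as do recent results on whole lists of points~\cite{LMP24,LL25}. A stationary point may lie in the wrong component of $\Omega$, and a list of stationary points may miss most of the front. This leaves open the question that motivates keeping infeasible points: on which nonconvex problems do they provably lead a local method to the \emph{global} front?

Quadratic functions are the natural first case, and they serve as building blocks of constrained multiobjective benchmarks~\cite{ABOT26}. Two quadratic functions with a strongly convex combination have a convex joint range~\cite{Dines41,Polyak98}. This fact underlies the S-lemma~\cite{PT07} and the tractability of the trust-region subproblem, despite its nonglobal local minimizers~\cite{Mar94}. Exact convex reformulations also underlie the results on nonintersecting constraints in~\cite{YAB18} and the global guarantees for local methods in~\cite{FHLW25}. With three quadratic functions, convexity is lost. The Celis--Dennis--Tapia (CDT) problem~\cite{CDT85}, which has one objective and two constraints, can have a duality gap~\cite{Yuan90}. It can be solved in polynomial time by algebraic methods that use its coefficients~\cite{Bar93,Bie16}. A biobjective problem with one constraint already belongs to this regime.

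This work shows that for three generic quadratic functions, a list that cannot be improved by local polls is nearly globally optimal. The results are the following.
\begin{itemize}
\item Let $n\ge3$. Consider two strongly convex quadratic objectives, and quadratic constraints for which the \emph{obstacles} $\{c_j\ge0\}$ are pairwise disjoint. A single constraint may thus be any quadratic function. For almost all coefficients, a coordinate search that polls every point nondominated for $(f,h)$ converges to the whole global Pareto front. The starting point is arbitrary, provided that $\X$ and the barrier threshold are large enough (Corollary~\ref{cor:front}).
\item If signed constraint values replace $h$, the analogous statement holds for almost every problem with three quadratic outputs that have a strongly convex nonnegative combination. This covers generic CDT problems with a strongly convex constraint.
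\item Both statements survive an unknown $C^1$ change of variables. They hold approximately after a perturbation of the outputs that is small in the $C^1$ norm (Theorem~\ref{thm:main}).
\item The conclusion fails on an open set of instances if the list keeps only feasible points. It also fails on an open set of instances with four objectives and one constraint (Section~\ref{sec:examples}).
\end{itemize}
The method analysed is not DMulti-MADS-PB as published: it polls the whole infeasible list and never lowers its threshold. No rate of convergence is proved.

Section~\ref{sec:dominance} introduces saturated lists, and Section~\ref{sec:algo} gives an algorithm that produces them. Section~\ref{sec:geometry} establishes the property of three quadratic functions that replaces convexity. Section~\ref{sec:convergence} proves the main theorem, and Section~\ref{sec:examples} examines its hypotheses.

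\section{Pareto dominance and saturated lists}\label{sec:dominance}

Inequalities between vectors, strict or not, are componentwise, and $\one=(1,\dots,1)^\top$. A point $x\in\Omega$ is \emph{Pareto optimal} if no $z\in\Omega$ satisfies $f(z)\le f(x)$ and $f(z)\ne f(x)$. It is \emph{weakly Pareto optimal} if no $z\in\Omega$ satisfies $f(z)<f(x)$. The \emph{Pareto front} is the image under $f$ of the Pareto optimal points.

Trial points are compared through a map $F$, which is either $(f,\sqrt h)$ or $(f,c)$. The square root affects no comparison. A finite list $L\subset\X$ has the \emph{dominated region}
\[
D(L)=\{y: F(z)\le y\text{ for some }z\in L\}.
\]
Fix a finite positive spanning set $\mathbb D\subset\mathbb Z^n$, for instance the coordinate directions $\pm e_i$.

\begin{definition}
A list $L$ is \emph{saturated at step $\Delta>0$} if $F(z+\Delta d)\in D(L)$ for all $z\in L$ and $d\in\mathbb D$ with $z+\Delta d\in\X$.
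\end{definition}

This is the notion of a Pareto local optimum set from combinatorial optimization~\cite{PSS07}, applied to $F$ on a mesh. The idea that an additional objective can remove local optima appears in~\cite{KWC01}.

\section{A barrier algorithm}\label{sec:algo}

Algorithm~\ref{alg:main} is a direct multisearch~\cite{CMVV11} applied to $F$. As in~\cite{SC24}, the threshold $h_{\max}\in(0,+\infty]$ is fixed. The condition $h\le h_{\max}$ is included in the definition of $\X$. In the spirit of the selection rule of~\cite{BLS21}, the step is reduced only when the whole list has been polled.

To \emph{offer} a point $x$ to $L$ means the following. If $x\in\X$ and $F(x)\notin D(L)$, then every $z\in L$ with $F(x)\le F(z)$ is removed, and $x$ is added and marked as unpolled. Otherwise $L$ is unchanged.

\begin{algorithm}[ht]
\caption{Direct search with a barrier list}\label{alg:main}
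\begin{algorithmic}
\STATE \textbf{Initialisation}: choose a finite set $V^0\subset\X$, a step $\Delta^0>0$ and $\tau\in(0,1)$. Offer the points of $V^0$ to an empty list $L$.
\FOR{$k=0,1,2,\dots$}
\STATE \textbf{Search} (optional): offer finitely many points to $L$.
\STATE \textbf{Poll}: mark all points of $L$ as unpolled. While $L$ has an unpolled point $z$, mark $z$ as polled and offer $z+\Delta^kd$ for every $d\in\mathbb D$.
\STATE \textbf{Parameter update}: set $L^k:=L$ and $\Delta^{k+1}:=\tau\Delta^k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:finite}
If $\X$ is bounded, then every iteration terminates, $L^k$ is saturated at step $\Delta^k$, and $F(V^0)\subset D(L^k)$.
\end{lemma}
\begin{proof}
The region $D(L)$ never shrinks, and it contains the image of every point of $\X$ offered so far. Hence no point is added twice. The points added during the poll lie in $\X$ and in finitely many translates of $\Delta^k\mathbb Z^n$, so the poll terminates. At that time, all poll points of all members of the list have been offered.
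\end{proof}

\section{The geometry of three quadratic functions}\label{sec:geometry}

Let $Q=(q_1,q_2,q_3)$ be a triple of polynomials of degree at most two on $\R^n$, with $n\ge3$. The quadratic part of $q_i$ is $A_i[v]=v^\top A_iv$, with $A_i$ symmetric. A \emph{weight} is a vector $w\ge0$ in $\R^3$ whose components sum to one. Write $A(w)=\sum_iw_iA_i$, and call $w$ \emph{definite} if $A(w)$ is positive definite. The statements of this section concern triples that have a definite weight.

A point $x$ is \emph{weakly efficient} if no $z\in\R^n$ satisfies $Q(z)<Q(x)$. A weight $w$ is a \emph{multiplier} at $x$ if $\sum_iw_i\nabla q_i(x)=0$. In that case
\begin{equation}\label{eq:taylor}
w\cdot(Q(z)-Q(x))=A(w)[z-x]\qquad\text{for all }z.
\end{equation}

\begin{definition}
Let $w$ be a multiplier at $x$, and let $T=\{v:\nabla q_i(x)\cdot v=0\text{ for all }i\in\supp w\}$. The point $x$ is \emph{singular} if $A(w)[v]\le0$ for some nonzero $v\in T$.
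\end{definition}

\begin{definition}
A \emph{tie} of $x$ is a pair $(z,w)$ such that $z\ne x$, $w$ is a multiplier at $z$, $Q(z)\le Q(x)$ and $w\cdot Q(z)=w\cdot Q(x)$.
\end{definition}

By~\eqref{eq:taylor}, a tie satisfies $A(w)[z-x]=0$. The following two conditions are shown to be generic in Section~\ref{sec:generic}.
\begin{itemize}
\item[(G1)] The Jacobian of $Q$ has rank at least two everywhere.
\item[(G2)] No point has a multiplier $w$ such that $A(w)v=0$ for some nonzero $v\in T$.
\end{itemize}
Under (G1), a point has at most one multiplier. If it has one, then $\nabla(q_2-q_1)$ and $\nabla(q_3-q_1)$ are linearly independent there. Under (G1), a limit of singular points is singular, because the support of the multiplier can only shrink in the limit.

\subsection{Ties between efficient points}

The first lemma shows that a critical point can be outperformed by arbitrarily close points only near a singular point.

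\begin{lemma}\label{lem:near}
Assume \textup{(G1)}. Let $x^k\ne z^k$ both converge to $x$. Suppose that $z^k$ has a multiplier $w^k$ and that $q_i(x^k)\le q_i(z^k)$ for all $i\in\supp w^k$. Then $x$ is singular.
\end{lemma}
\begin{proof}
Put $v^k=x^k-z^k$. Along a subsequence, $w^k\to w$ and $v^k/\|v^k\|\to v$, where $w$ is the multiplier at $x$. The three numbers $w^k_i(q_i(x^k)-q_i(z^k))$ are nonpositive, and their sum is $A(w^k)[v^k]$. Hence $A(w)[v]\le0$. Each of these numbers is also $O(\|v^k\|^2)$, which gives $v\in T$.
\end{proof}

The next lemma is the key to this work. Informally, it says that a new branch of efficient points cannot emerge from behind the existing ones as a strongly convex combination of the $q_i$ increases.

\begin{lemma}\label{lem:three}
Let $x$ be weakly efficient, with ties $(z^j,w^j)$ for $j=1,\dots,N$, where $N\ge1$. Let $w^+$ be a definite weight. If
\[
w^\star=a\,w^++\sum_jb_jw^j,\qquad a\ge0,\quad b_j\ge0,
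\]
is a multiplier at $x$, then $a=0$.
\end{lemma}
\begin{proof}
Suppose that $a>0$. Maximizing $a$ over all such representations of $w^\star$ is a bounded linear program. At a basic optimal solution, $w^+$ and the $w^j$ with $b_j>0$ are linearly independent. So at most two ties are used. Two ties at the same point can be merged by averaging their weights.

If no tie other than $(z^1,w^1)$ is used, then
\[
0\ge w^\star\cdot(Q(z^1)-Q(x))=A(w^\star)[z^1-x]=aA(w^+)[z^1-x]>0,
\]
which is absurd. Thus, after relabelling, $b_1,b_2>0$, $z^1\ne z^2$, and $w^+,w^1,w^2$ form a basis of $\R^3$. The rest of the proof constructs a point $z$ with $Q(z)<Q(x)$.

Put $z^0=x$ and subtract a constant so that $Q(x)=0$. For $\lambda=(\lambda_0,\lambda_1,\lambda_2)$, define the quadratic forms
\[
\widehat Q_i(\lambda)=\Big(\sum_j\lambda_j\Big)\sum_j\lambda_jq_i(z^j)-\sum_{j<l}\lambda_j\lambda_lA_i[z^j-z^l].
\]
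Then $\widehat Q_i(\lambda)$ equals $q_i(\sum_j\lambda_jz^j)$ if $\sum_j\lambda_j=1$, and equals $A_i[\sum_j\lambda_jz^j]$ if $\sum_j\lambda_j=0$. The numbers $\sigma_1=-w^1\cdot Q(z^2)$, $\sigma_2=-w^2\cdot Q(z^1)$ and $\rho_j=-w^+\cdot Q(z^j)$ are nonnegative. Applying~\eqref{eq:taylor} at $z^1$ and $z^2$ gives
\begin{equation}\label{eq:forms}
\begin{aligned}
w^1\cdot\widehat Q&=\lambda_2(\beta_1\lambda_0-\sigma_1\lambda_2),\qquad
w^2\cdot\widehat Q=\lambda_1(\beta_2\lambda_0-\sigma_2\lambda_1),\\
w^+\cdot\widehat Q&=-\rho_1\lambda_1^2-\rho_2\lambda_2^2-\gamma_0\lambda_1\lambda_2-\lambda_0(\gamma_1\lambda_1+\gamma_2\lambda_2)
\end{aligned}
\end{equation}
for some real $\beta_1,\beta_2$, where
\[
\gamma_0=\rho_1+\rho_2+A(w^+)[z^1-z^2]>0,\qquad \gamma_j=\rho_j+A(w^+)[z^j-x]>0\quad(j=1,2).
\]
Since $w^\star$ is a multiplier at $x$, the form $w^\star\cdot\widehat Q$ has no term in $\lambda_0\lambda_1$ or $\lambda_0\lambda_2$. Therefore
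\begin{equation}\label{eq:beta}
b_2\beta_2=a\gamma_1,\qquad b_1\beta_1=a\gamma_2,
\end{equation}
and $\beta_1,\beta_2>0$.

Take $\lambda=(-\xi,t,1-t)$ with $0<t<1$, and set
\[
R=\rho_1t^2+\rho_2(1-t)^2+\gamma_0t(1-t)>0,\qquad \Gamma=\gamma_1t+\gamma_2(1-t)>0,
\]
so that $-w^+\cdot\widehat Q=R-\xi\Gamma$. For each $j\in\{1,2\}$, exactly one value of $\xi$ makes $w^+\cdot\widehat Q$ and $w^j\cdot\widehat Q$ equal. Their common value is then $-s_j(t)$, where
\[
s_1(t)=\frac{(1-t)\,(\beta_1R+\sigma_1(1-t)\Gamma)}{\Gamma+\beta_1(1-t)}>0,\qquad
s_2(t)=\frac{t\,(\beta_2R+\sigma_2t\Gamma)}{\Gamma+\beta_2t}>0 .
\]
As $t\to0$, the ratio $t/R$ stays bounded. Hence $s_2/R\to0$, while $s_1/R$ stays away from zero. The roles are exchanged as $t\to1$. So $s_1(t)=s_2(t)=s>0$ for some $t$, and the two values of $\xi$ then coincide, both being $(R-s)/\Gamma$.

For this $\lambda$, the three weights of the basis take the value $-s$ on $\widehat Q(\lambda)$. Thus $\widehat Q(\lambda)=-s\one$. The sum $\sum_j\lambda_j$ is nonzero, because $A(w^+)$ takes no negative value. Dividing $\lambda$ by this sum yields a point $z$ with $Q(z)<0=Q(x)$, a contradiction.
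\end{proof}

\begin{theorem}\label{thm:ties}
Assume \textup{(G1)} and \textup{(G2)}. Under the hypotheses of Lemma~\ref{lem:three}, the point $x$ is singular.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:three}, $w^\star$ lies in the cone generated by the $w^j$. It does not lie in the interior, since a small multiple of $w^+$ could then be subtracted from it. By Carath\'eodory's theorem, $w^\star=b_1w^1+b_2w^2$ for at most two of the ties.

Suppose that $(z,w^\star)$ is a tie, and put $v=z-x$. Then $A(w^\star)v=0$, and $w^\star$ is a multiplier at the midpoint $u$ of $x$ and $z$. Moreover, $\nabla q_i(u)\cdot v=q_i(z)-q_i(x)=0$ for $i\in\supp w^\star$. This contradicts (G2). Hence $b_1,b_2>0$, $w^1\ne w^2$ and $z^1\ne z^2$.

Normalize $Q(x)=0$. Formulas~\eqref{eq:forms} and~\eqref{eq:beta} remain valid with $a=0$, and give
\[
w^1\cdot\widehat Q=-\sigma_1\lambda_2^2,\qquad w^2\cdot\widehat Q=-\sigma_2\lambda_1^2 .
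\]
Let $H$ be the span of $z^1-x$ and $z^2-x$, and let $\nu$ span the line orthogonal to $w^1$ and $w^2$. Then $A(w^\star)$ is negative semidefinite on $H$, and the Jacobian of $Q$ at $x$ maps $H$ into $\R\nu$. If $\dim H=2$, this Jacobian annihilates a nonzero vector of $H$, so $x$ is singular.

If $\dim H=1$, the line $x+H$ is described both by $\lambda_1=0$ and by $\lambda_2=0$. On this line $Q=\pi\nu$, where $\pi$ is a scalar polynomial, of degree exactly two because $w^+$ is definite. It cannot vanish at three distinct points, so some $Q(z^j)$ is nonzero and nonpositive. Thus $\nu$ can be taken nonnegative. Since $w^\star\cdot\nu=0$, each $q_i$ with $i\in\supp w^\star$ is constant on the line. Again $x$ is singular.
\end{proof}

\subsection{Singular points of generic triples}\label{sec:generic}

For $r\in\R^3$, consider the problem
\[
P(r):\qquad W^\star(r)=\min_{x\in\R^n}\ \max_i\,(q_i(x)-r_i).
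\]
Since a definite weight exists, its solution set is nonempty, compact and upper semicontinuous in $r$. Each solution is weakly efficient and has a multiplier supported on the indices that attain the maximum.

Call $r$ \emph{simple} if $P(r)$ has a unique solution and that solution is not singular. Under (G1), the simple vectors form an open set, by Lemma~\ref{lem:near} and the closedness of the set of singular points. This set is invariant under translation along $\one$. Two more conditions are needed.
\begin{itemize}
\item[(G3)] The gradient $\nabla q_3$ does not vanish on $\{q_3=0\}$.
\item[(G4)] If $x$ is weakly efficient and singular, then $q_3(x)\ne0$ and $x$ is the only solution of $P(Q(x))$. Moreover, $Q(x)$ has arbitrarily small neighbourhoods in which the simple vectors form a connected dense subset.
\end{itemize}

\begin{lemma}\label{lem:psd}
Assume \textup{(G1)}. If $x$ is weakly efficient and its multiplier $w$ has at least two positive components, then $A(w)$ is positive semidefinite on $T$.
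\end{lemma}
\begin{proof}
Near $x$, the points at which the differences $q_i-q_i(x)$, $i\in\supp w$, coincide form a manifold with tangent space $T$. On it, these differences equal $A(w)[\,\cdot-x]$. If $A(w)[v]<0$ for some $v\in T$, they are negative along a curve tangent to $v$. If $\supp w$ omits an index $l$, then $\nabla q_l(x)$ is not orthogonal to $T$, by (G1). After a small change of $v$, and possibly a change of sign, $q_l$ also decreases along the curve. In either case $x$ is not weakly efficient.
\end{proof}

The proof of the next theorem follows the classical approach to singularities of minimum functions~\cite{Bry77}. Genericity must be checked directly, since only quadratic perturbations are allowed.

\begin{theorem}\label{thm:generic}
For each $n\ge3$, there is a set $\mathcal N$ of triples, of Lebesgue measure zero, such that every triple outside $\mathcal N$ that has a definite weight satisfies \textup{(G1)--(G4)}.
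\end{theorem}
\begin{proof}
Let $M$ be the dimension of the space of triples. Semialgebraic maps do not increase dimension, and a semialgebraic subset with empty interior in a semialgebraic manifold has smaller dimension than the manifold~\cite{BCR98}. Consequently, if the triples having some semialgebraic property at the origin form a set of dimension less than $M-n$, then those having it at some point form a null set.

The failure of (G1) at the origin has codimension $2(n-1)>n$, and that of (G3) has codimension $n+1$. For (G2), fix the support $I$. Given $w$ and a unit vector $v$, failure at the origin imposes $n+(|I|-1)+n$ independent linear conditions on $Q$. The pair $(w,v)$ has $(|I|-1)+(n-1)$ degrees of freedom, so the codimension is at least $n+1$. It remains to treat (G4), assuming (G1) and (G2).

\medskip\noindent\emph{Step 1: equations of a singular point.}
Let the origin be weakly efficient and singular, with multiplier $w$. Relabel so that $I=\supp w=\{1,\dots,|I|\}$. Put $\varphi(x)=A(w)[x]$ and $p_i=(q_i-q_i(0))-(q_1-q_1(0))$. When $|I|\ge2$, write
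\[
p(x)=(p_i(x))_{i\in I\setminus\{1\}}=Jx+B[x],
\]
with $J$ linear and $B$ quadratic, so that $T=\ker J$. By Lemma~\ref{lem:psd}, there are a unit vector $v$ and a vector $\mu$ with
\begin{equation}\label{eq:Z}
\nabla(w\cdot Q)(0)=0,\qquad Jv=0,\qquad A(w)v=J^\top\mu .
\end{equation}
Here $\mu\ne0$ by (G2). Put $\alpha=B[v]$. If $x=uv+x'$ with $u\in\R$, then
\begin{equation}\label{eq:phi}
\varphi(x)=2u\,\mu\cdot(p(x)-B[x])+A(w)[x'].
\end{equation}
Along a curve $uv+O(u^2)$ in $\{p=0\}$, this equals $-2u^3\mu\cdot\alpha+O(u^4)$. If $|I|=3$, weak efficiency therefore forces $\mu\cdot\alpha=0$.

For $|I|\ge2$, let $Z_I$ consist of all $(Q,w,v,\mu)$ with $\supp w=I$, $\|v\|=1$ and $\mu\ne0$ that satisfy~\eqref{eq:Z}, and also $\mu\cdot\alpha=0$ if $|I|=3$. For fixed $(w,v,\mu)$, these are $2n+1$ independent linear conditions on $Q$ if $|I|=2$, and $2n+3$ if $|I|=3$. Indeed, they restrict in turn the linear part of $w\cdot Q$, the matrix $J$, the matrix $A(w)$ and the form $B$. The parameters $(w,v,\mu)$ have $n+1$ and $n+3$ degrees of freedom, respectively. So $Z_I$ is a vector bundle of total dimension $M-n$. For $|I|=1$, put $v=0$ and $Z_I=\{Q:\nabla q_1(0)=0\}$, which has the same dimension.

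After enlarging $\mathcal N$, one may therefore assume any finite list of semialgebraic properties, each of which is dense in $Z_I$.

\medskip\noindent\emph{Step 2: four dense properties.}

(a) \emph{All $q_i(0)$ are nonzero, and $\nabla p_2(0),\nabla p_3(0)$ are independent. If $|I|\ge2$, then $A_i[v]\ne0$ for all $i\in I$. If $|I|=2$, then $\nabla q_3(0)\cdot v\ne0$.}
The constant terms are free, and the linear parts of $p_2,p_3$ are restricted only by $Jv=0$. The vector $(A_i[v])_{i\in I}$ ranges over a line orthogonal to $(w_i)_{i\in I}$. For $|I|=2$, this line is not a coordinate axis. For $|I|=3$, it turns with the direction of $\mu$, and lies in a coordinate plane for only finitely many directions. So (a) is dense. Since $A(w)[v]=0$, it implies $\alpha\ne0$ when $|I|\ge2$.

(b) \emph{For each nonempty $K\subset\{1,2,3\}$, the map $Q_K=(q_i)_{i\in K}$ has a surjective Jacobian at every $z\ne0$ with $Q_K(z)=Q_K(0)$.}
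Adding $\epsilon_i\|x-(v\cdot x)v\|^2$ to each $q_i$ preserves membership in $Z_I$. For $x\notin\R v$, the resulting map is a submersion in $\epsilon$. By parametric transversality, (b) holds off $\R v$ for almost all $\epsilon$. If $z=uv\ne0$, then $q_i(z)-q_i(0)=u^2A_i[v]\ne0$ for $i\in I$, by (a). The only remaining case is $|I|=2$ and $K=\{3\}$. A failure there would make $q_3$ constant on $\R v$, contrary to (a).

(c) \emph{If $|I|\ge2$, then $A(w)$ is nondegenerate on $T\cap v^\perp$. If $|I|=1$, then $A_1$ is nondegenerate on $\bigcap_{i\in K}\nabla p_i(0)^\perp$ for every $K\subset\{2,3\}$, including $K=\emptyset$.}
The same perturbation achieves this for almost all $\epsilon$.

Let $|I|\ge2$. By (c) and the implicit function theorem, for small $(u,r)$ the function $\varphi$ has a unique critical point $x(u,r)$ near $0$ on $\{p=r,\ v\cdot x=u\}$. It is analytic, and $x(u,r)=uv+O(u^2+\|r\|)$. Put $\psi(u,r)=\varphi(x(u,r))$. Its Taylor coefficients are semialgebraic functions of the data, and~\eqref{eq:phi} gives
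\begin{equation}\label{eq:psi}
\psi(u,r)=2u\,\mu\cdot r-2u^3\mu\cdot\alpha+O(u^4+u^2\|r\|+\|r\|^2).
\end{equation}

(d) \emph{If $|I|=3$, then at the origin $\psi_{uuuu}\ne0$, and $\nabla_r\psi_u$ and $\nabla_r\psi_{uu}$ are independent.}
Add $\epsilon(\alpha\cdot Jx)^2$ to all three functions. This preserves $p$, membership in $Z_I$, and (c). By the envelope theorem,
\[
\partial_\epsilon\psi=(\alpha\cdot Jx(u,r))^2
=\big(\alpha\cdot r-\|\alpha\|^2u^2+O(|u|^3+|u|\,\|r\|+\|r\|^2)\big)^2 .
\]
At the origin, $\psi_{uuuu}$ and $\alpha\cdot\nabla_r\psi_{uu}$ therefore change at the constant rates $24\|\alpha\|^4$ and $-4\|\alpha\|^4$. Both are nonzero except for at most two values of $\epsilon$. Since $\nabla_r\psi_u=2\mu$ is nonzero and orthogonal to $\alpha$, (d) is dense.

\medskip\noindent\emph{Step 3: the simple vectors near $Q(0)$.}
Weak efficiency gives $W^\star(Q(0))=0$. Any other solution of $P(Q(0))$ would violate (b), with $K$ the support of its multiplier. Together with (a), this proves the first two assertions of (G4).

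Up to translation along $\one$, a nearby vector has the form $Q(0)+(0,r_2,r_3)$. From now on, $r$ denotes the pair $(r_2,r_3)$. The corresponding solutions are near $0$ and their multipliers are near $w$, so all indices of $I$ attain the maximum. These solutions are therefore exactly those of
\begin{equation}\label{eq:local}
\min\ \varphi(x)\quad\text{subject to}\quad p_i(x)=r_i\ \ (i\in I\setminus\{1\}),\qquad p_i(x)\le r_i\ \ (i\notin I).
\end{equation}
Let $E$ be the closed set of pairs $r$ whose vector is not simple. It suffices to prove the following, near $0$ and in suitable local coordinates:
\begin{itemize}
\item[$(\ast)$] $E$ lies in one closed half-plane bounded by the line $r_2=0$, meets this line only at the origin, and meets every parallel line at most once.
\end{itemize}
Indeed, take a small rectangle centred at $0$, so narrow in $r_2$ that $E$ avoids its top and bottom sides. Every point of the rectangle outside $E$ can be joined vertically to one of these sides, and then along that side to the half that is free of $E$. The complement of $E$ in the rectangle is thus connected, and it is dense.

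\smallskip\emph{Case $|I|=3$.}
By Lemma~\ref{lem:psd} and (c), $A(w)$ is positive definite on $T\cap v^\perp$. So~\eqref{eq:local} amounts to minimizing $\psi(\cdot,r)$, and a solution is singular only if $\psi_{uu}=0$. At the origin, $\psi_u=\psi_{uu}=\psi_{uuu}=0<\psi_{uuuu}$. With the independence in (d), these are the hypotheses of the versal unfolding theorem~\cite[Chapter~6]{BG92}. It provides a smooth change of $r$, and a smooth change of $u$ depending on $r$, after which $\psi$ equals $u^4+r_2u^2+r_3u$ plus a function of $r$. Then $E\subset\{r_3=0,\ r_2\le0\}$.

\smallskip\emph{Case $|I|=2$.}
By Lemma~\ref{lem:psd}, (a) and (c), $A(w)$ is positive definite on $T\cap\nabla p_3(0)^\perp$. Hence at most one solution has a multiplier with positive third component, and it is not singular.

Any other solution is a critical point of $\psi(\cdot,r_2)$, with $\psi_{uu}\ge0$ by Lemma~\ref{lem:psd}. By~\eqref{eq:psi}, the critical points satisfy $r_2=3\alpha u^2+O(|u|^3)$ and $\psi_{uu}=-12\mu\alpha u+O(u^2)$. So there is no such solution if $\alpha r_2<0$. If $r_2=0$, the only candidate is the origin. It is infeasible for $r_3<0$, and it is not a local minimizer for $r_3>0$, since $\psi_{uuu}\ne0$. If $\alpha r_2>0$, there is one candidate, which is not singular and does not depend on $r_3$.

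Thus a nonzero $r\in E$ has $\alpha r_2>0$ and one solution of each kind. At the solution of the first kind, $\varphi$ is not stationary on $\{p_2=r_2\}$. Any increase of $r_3$ therefore makes the optimal value strictly smaller than the value of the second candidate. This proves $(\ast)$.

\smallskip\emph{Case $|I|=1$.}
By (c), for each $K\subset\{2,3\}$ the function $\varphi$ has a unique critical point $x_K(r)$ near $0$ on $\{p_i=r_i,\ i\in K\}$, and it is nondegenerate. A solution whose multiplier has support $\{1\}\cup K$ equals $x_K(r)$. The matrix $A_1$ is invertible and not positive definite, so it has a negative eigenvalue. Hence $x_\emptyset=0$ is a solution only when both inequalities are active, that is, when $r=0$.

For $K\ne\emptyset$, Lemma~\ref{lem:psd} shows that such a solution is not singular, and that it is the only minimizer near $0$ on its manifold. In particular, $x_{\{2,3\}}$ cannot be a second solution beside $x_{\{2\}}$ or $x_{\{3\}}$. A nonzero $r\in E$ therefore has the two solutions $x_{\{2\}}$ and $x_{\{3\}}$.

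Put $m_i(r_i)=\varphi(x_{\{i\}}(r))$, so that $\nabla\varphi=m_i'\nabla p_i$ at $x_{\{i\}}$. At a nonzero $r\in E$, one has $m_2(r_2)=m_3(r_3)$, and the signs of the multipliers give $m_2'(r_2)<0$ and $m_3'(r_3)<0$. Now $m_i'(0)=0$, and differentiation gives $2A_1x_{\{i\}}'(0)=m_i''(0)\nabla p_i(0)$. Since $A_1$ is invertible and $x_{\{i\}}'(0)\ne0$, it follows that $m_i''(0)\ne0$. Each $r_i$ is thus confined to one side of zero, on which $m_i$ is strictly monotone. This proves $(\ast)$.
\end{proof}

\section{Convergence analysis}\label{sec:convergence}

Let $n\ge3$, and let $\Phi$ be a $C^1$ diffeomorphism of $\R^n$, unknown to the algorithm. The analysis uses one of the first two assumptions below, together with the third.

\begin{assumption}\label{ass:A}
One has $m=2$, $f_i=q_i\circ\Phi$ and $c_j=o_j\circ\Phi$ for $j\in\mathcal J\ne\emptyset$. The functions $q_1,q_2$ are strongly convex and quadratic. The $o_j$ are quadratic, the sets $\{o_j\ge0\}$ are pairwise disjoint, and no triple $(q_1,q_2,o_j)$ belongs to $\mathcal N$. Points are compared through $F=(f_1,f_2,\sqrt h)$. Put $w^\circ=(\frac12,\frac12,0)$ and $\theta=0$.
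\end{assumption}

\begin{assumption}\label{ass:B}
One has $m+|\mathcal J|=3$, and points are compared through $F=(f,c)=Q\circ\Phi$. The quadratic triple $Q$ does not belong to $\mathcal N$ and has a definite weight $w^\circ$. Put $\theta=-\infty$.
\end{assumption}

In both cases, the function $\ell=w^\circ\cdot F$ has compact sublevel sets, and its only critical point is its minimizer $x^\circ$.

\begin{assumption}\label{ass:C}
The set $\X$ is compact, and its interior contains a nonempty sublevel set $\Lambda=\{x:\ell(x)\le\bar\ell\}$.
\end{assumption}

By compactness, Assumption~\ref{ass:C} remains valid when $\bar\ell$ is slightly increased.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:A} or~\ref{ass:B} hold, together with Assumption~\ref{ass:C}. For every $\varepsilon>0$ there is $\eta>0$ with the following property. If $L$ is saturated at a step $\Delta\le\eta$ and $D(L)$ meets $F(\Lambda)$, then
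\begin{equation}\label{eq:main}
\text{for every }x\in\Lambda\text{ there is }z\in L\text{ with }F(z)\le F(x)+\varepsilon\one .
\end{equation}
Under Assumption~\ref{ass:A}, $z$ can be chosen feasible whenever $x$ is feasible.

With the same $\X$, $\Lambda$ and $\eta$, these conclusions hold for every problem whose objectives and constraints are $C^1$ and differ from $f$ and $c$ by at most $\eta$ on $\X$, in value and in gradient.
\end{theorem}

The proof resembles a comparison argument for viscosity solutions~\cite{CL83}. It has three parts.
\begin{enumerate}
\item The normals to a limit of saturated regions are multipliers.
\item If such a limit misses some values, then the first missed values, in the order given by $\ell$, appear at a singular point.
\item Near a singular point, the limit covers the front by going around the set of ties.
\end{enumerate}

\subsection{Limits of saturated lists}

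Suppose that~\eqref{eq:main} fails for some $\varepsilon$ and arbitrarily small $\eta$. There are then problems converging to the given one in the $C^1$ norm on $\X$, with comparison maps $F^k$, and lists $L^k$ saturated at steps $\Delta^k\to0$, for which the hypotheses hold and~\eqref{eq:main} fails. Let $D^k$ be the dominated region of $L^k$ for $F^k$, and put
\[
W^k(r)=\min_{z\in L^k}\max_i\,(F^k_i(z)-r_i),\qquad\text{so that}\quad D^k=\{W^k\le0\}.
\]
These functions are uniformly Lipschitz and bounded at $0$. A subsequence therefore converges locally uniformly to a function $W$. This function is nonincreasing in each variable, and $W(r+t\one)=W(r)-t$. It follows that $D=\{W\le0\}$ contains every limit point of a sequence $y^k\in D^k$, and that each point of $D$ is the limit of such a sequence.

Define the \emph{gap} $g(x)=W(F(x))$. By compactness, $g\ge\varepsilon$ at some point of $\Lambda$. After a slight increase of $\bar\ell$, the gap is positive somewhere in $\{\ell<\bar\ell\}$.

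\begin{lemma}\label{lem:start}
One has $g(x^\circ)\le0$.
\end{lemma}
\begin{proof}
Let $z^k$ minimize $w^\circ\cdot F^k$ on $L^k$, and let $z$ be a limit point. Since $D^k$ meets $F^k(\Lambda)$, the point $z$ lies in $\Lambda$, hence in the interior of $\X$. Along the subsequence, saturation eventually gives $w^\circ\cdot F^k(z^k+\Delta^kd)\ge w^\circ\cdot F^k(z^k)$. So $\nabla\ell(z)\cdot d\ge0$ for all $d\in\mathbb D$. Thus $z=x^\circ$, and $F(x^\circ)\in D$.
\end{proof}

For $r\in\R^3$, put $y(r)=r+W(r)\one$, and let $O$ be the open set of those $r$ with $y_3(r)>\theta$ and $w^\circ\cdot y(r)<\bar\ell$. A \emph{witness} for $r\in O$ is a point $z$ together with a weight $w$ such that
\[
F(z)\le y(r),\qquad F_i(z)=y_i(r)\ \ (i\in\supp w),\qquad \sum_{i\in\supp w}w_i\nabla F_i(z)=0 .
\]
These gradients exist. Indeed, under Assumption~\ref{ass:A}, $F_3$ coincides with one of the $c_j$ near any point where it is positive.

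\begin{lemma}\label{lem:witness}
Let $r\in O$, and let $\partial W(r)$ be the Clarke subdifferential. Every element of $-\partial W(r)$ is a convex combination of the weights of at most three witnesses for $r$. In particular, $r$ has a witness.
\end{lemma}
\begin{proof}
First let $W$ be differentiable at $r$. Then $w=-\nabla W(r)$ is a weight. With $y=y(r)$, one has $w\cdot(y'-y)\ge-o(\|y'-y\|)$ for $y'\in D$. By~\cite[Theorem~6.11]{RW98}, this inequality implies that there is a $C^1$ function $\chi$, with $\nabla\chi(y)=w$, whose unique minimizer on $D$ is $y$.

Let $y^k$ minimize $\chi$ on the intersection of $D^k$ with the closed unit ball about $y$. Then $y^k\to y$. Write $y^k=F^k(z^k)+\sigma^k$ with $z^k\in L^k$ and $\sigma^k\ge0$, and pass to a subsequence with $z^k\to z$. Then $F(z)\le y$, so $z\in\Lambda$. The segment from $y$ to $F(z)$ lies in $D$. Hence $w\cdot(F(z)-y)\ge0$, and $F_i(z)=y_i$ on $\supp w$.

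For large $k$, saturation gives $F^k(z^k+\Delta^kd)+\sigma^k\in D^k$, and therefore
\[
\chi\big(F^k(z^k+\Delta^kd)+\sigma^k\big)\ge\chi\big(F^k(z^k)+\sigma^k\big).
\]
Near $z$, the maps $F^k$ are uniformly Lipschitz, and their components indexed by $\supp w$ converge in the $C^1$ norm. Dividing by $\Delta^k$ and passing to the limit yields $\sum_{i\in\supp w}w_i\nabla F_i(z)\cdot d\ge0$ for all $d\in\mathbb D$. So $(z,w)$ is a witness.

Witnesses lie in a compact set, and a limit of witnesses for vectors tending to $r\in O$ is a witness for $r$. Finally, $\partial W(r)$ is the convex hull of the limits of gradients of $W$ at points tending to $r$~\cite[Theorem~2.5.1]{Clarke83}. Carath\'eodory's theorem concludes the proof.
\end{proof}

Witnesses are preserved by changes of variables. In the next two subsections, $\Phi$ is therefore taken to be the identity.

\subsection{The first missed value}

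Let $\ell^\star=\inf\{\ell(x):g(x)>0\}$, so that $\ell^\star<\bar\ell$. Then $g\le0$ on $\{\ell\le\ell^\star\}$. This follows from continuity if $\ell^\star>\ell(x^\circ)$, and from Lemma~\ref{lem:start} otherwise. For $\delta>0$, let $x_\delta$ maximize
\begin{equation}\label{eq:product}
g(x)\,\big(\ell^\star+\delta-\ell(x)\big)\qquad\text{on }\{\ell\le\ell^\star+\delta\}.
\end{equation}
The maximum is positive, so $g(x_\delta)>0$ and $\ell^\star<\ell(x_\delta)<\ell^\star+\delta$. Along a sequence $\delta\to0$, the points $x_\delta$ converge to some $\hat x$ with $\ell(\hat x)=\ell^\star$ and $g(\hat x)=0$. Since $W$ is nonincreasing, maximality also implies that
\begin{equation}\label{eq:eff}
\text{no point }x\text{ satisfies }F(x)\le F(x_\delta)\text{ and }\ell(x)<\ell(x_\delta).
\end{equation}

\begin{lemma}\label{lem:triple}
There is a triple $Q\notin\mathcal N$, with definite weight $w^\circ$ and $Q\le F$, for which $\hat x$ is weakly efficient. Moreover, $F=(q_1,q_2,\max\{q_3,\theta\})$ on an open set $U$ that contains $\hat x$ and all witnesses for vectors of $O$ close to $F(\hat x)$.
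\end{lemma}
\begin{proof}
Under Assumption~\ref{ass:B}, take $Q=F$ and use~\eqref{eq:eff}.

Under Assumption~\ref{ass:A}, consider the convex sets $C=\{f\le f(\hat x)\}$ and $C'=\{f<f(\hat x)\}$. If $x\in C'$, then~\eqref{eq:eff} gives $F_3(x)>F_3(x_\delta)$ for small $\delta$. So $F_3>0$ and $F_3\ge F_3(\hat x)$ on $C'$.

If $C'\ne\emptyset$, its closure $C$ is connected and is covered by finitely many disjoint closed obstacles. It therefore lies in a single obstacle $\{c_j\ge0\}$, and $c_j\ge c_j(\hat x)$ on $C'$. If $C'=\emptyset$, then $C=\{\hat x\}$ by strict convexity. In that case, let $j$ be the index of the obstacle containing $\hat x$, or any index if there is none.

In both cases, $\hat x$ is weakly efficient for $Q=(f_1,f_2,c_j)$. Let $U$ be the complement of the other obstacles. It is a neighbourhood of $C$, so it contains $\{f\le f(\hat x)+t\one\}$ for small $t>0$. Since $y(r)\to F(\hat x)$ as $r\to F(\hat x)$, it contains the witnesses in question.
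\end{proof}

The weight of each of these witnesses is thus a multiplier for $Q$.

\begin{lemma}\label{lem:singular}
The point $\hat x$ is singular for $Q$, and $q_3(\hat x)>\theta$.
\end{lemma}
\begin{proof}
Since $g(x_\delta)$ is positive and tends to zero, $F(x_\delta)\in O$ for small $\delta$. The optimality condition for~\eqref{eq:product} and the chain rule~\cite[Theorem~2.3.9]{Clarke83} give, at $x_\delta$,
\[
a\nabla\ell+\bar w_1\nabla q_1+\bar w_2\nabla q_2+\kappa\bar w_3\nabla q_3=0,
\qquad a=\frac{g(x_\delta)}{\ell^\star+\delta-\ell(x_\delta)}>0,
\]
for some $\bar w\in-\partial W(F(x_\delta))$ and $\kappa\in[0,1]$. One can take $\kappa=1$ under Assumption~\ref{ass:B}, and $\kappa=0$ if $q_3(x_\delta)<\theta$. The vector of coefficients is
\[
\kappa\bar w+\big[\,aw^\circ+(1-\kappa)(\bar w_1,\bar w_2,0)\,\big].
\]
Once normalized, the bracket belongs to a fixed compact set of definite weights. It is $w^\circ$ under Assumption~\ref{ass:B}, and it has third component zero under Assumption~\ref{ass:A}.

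Decompose $\bar w$ by Lemma~\ref{lem:witness}, using witnesses $(z^j_\delta,w^j_\delta)$, $j=1,2,3$. Along a subsequence, they converge to pairs $(z^j,w^j)$. The point $\hat x$ then has a multiplier that is a convex combination of a definite weight and of the $w^j$.

Suppose that $z^j=\hat x$ for some $j$. For $i\in\supp w^j_\delta$, one has
\[
q_i(z^j_\delta)=F_i(x_\delta)+g(x_\delta)>q_i(x_\delta).
\]
Lemma~\ref{lem:near} shows that $\hat x$ is singular.

If $q_3(\hat x)<\theta$, then the multiplier at $\hat x$ is definite and is supported on the two objectives. The inequality $F(z^j)\le F(\hat x)$ then forces $z^j=\hat x$. This is impossible, because a singular point has no definite multiplier. Hence $q_3(\hat x)\ge\theta$ and $F(\hat x)=Q(\hat x)$.

If all $z^j$ differ from $\hat x$, the pairs $(z^j,w^j)$ are therefore ties of $\hat x$, and Theorem~\ref{thm:ties} shows that $\hat x$ is singular. Finally, $q_3(\hat x)\ne\theta$ by (G4).
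\end{proof}

\subsection{Covering the front near a singular point}

\begin{proof}[Proof of~\eqref{eq:main}]
Put $\hat r=Q(\hat x)=F(\hat x)$. By Lemma~\ref{lem:singular}, $\hat r\in O$, and $F=Q$ near $\hat x$. By (G4), $\hat r$ has a neighbourhood $N\subset O$ in which the simple vectors form a connected dense subset $S$. Choose $N$ so small that, for $r\in N$, all witnesses lie in $U$ and $F=Q$ at all solutions of $P(r)$. Since $F\ge Q$, one has $W\ge W^\star$. The set
\[
S_0=\{r\in S:W(r)=W^\star(r)\}
\]
is closed in $S$.

\emph{The set $S_0$ is open in $S$.} Otherwise, there are $r\in S_0$ and $r^k\to r$ in $S$ with $W(r^k)>W^\star(r^k)$. Let $x^k$ solve $P(r^k)$, and let $(z^k,w^k)$ be a witness for $r^k$. Since $W(r)=W^\star(r)$, both $x^k$ and $z^k$ converge to the unique solution of $P(r)$. For $i\in\supp w^k$,
\[
q_i(x^k)\le r^k_i+W^\star(r^k)<r^k_i+W(r^k)=q_i(z^k).
\]
By Lemma~\ref{lem:near}, that solution is singular, which contradicts $r\in S$.

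\emph{The set $S_0$ is nonempty.} Let $\hat w$ be the multiplier at $\hat x$. The map $(q_2-q_1,q_3-q_1)$ is a submersion at $\hat x$. For $r$ near $\hat r$, the three numbers $q_i(x)-r_i$ thus coincide at some point $x=\hat x+O(\|r-\hat r\|)$. Averaging them with $\hat w$ gives
\[
W^\star(r)\le-\hat w\cdot(r-\hat r)+O(\|r-\hat r\|^2).
\]
Every solution $x$ of $P(r)$ therefore satisfies
\[
\ell(x)\le w^\circ\cdot r+W^\star(r)\le\ell^\star+(w^\circ-\hat w)\cdot(r-\hat r)+O(\|r-\hat r\|^2).
\]
Since $\hat x$ is singular, $\hat w\ne w^\circ$. So $\ell(x)<\ell^\star$ for all $r$ in a nonempty open subset of $N$. For those $r$, one has $Q(x)=F(x)\in D$, and hence $W(r)\le W^\star(r)$. This open subset meets $S$.

By connectedness, $S_0=S$, and by density, $W=W^\star$ on $N$. For $x$ near $\hat x$, it follows that $g(x)=W^\star(Q(x))\le0$. This contradicts $g(x_\delta)>0$.
\end{proof}

\subsection{Feasible points and the Pareto front}

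\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
Let Assumption~\ref{ass:A} hold. Choose $\bar\ell'>\bar\ell$ such that $\Lambda'=\{\ell\le\bar\ell'\}$ lies in the interior of $\X$. By (G3), compactness, the disjointness of the obstacles and the positive spanning property, there are constants $\kappa_1,\kappa_2,\eta_0>0$ with the following property. For every problem within $\eta_0$ of the given one, with comparison map $\tilde F$, every $\Delta\le\eta_0$ and every $z\in\Lambda'$ with $0<\tilde F_3(z)\le\eta_0$, some poll point $z+\Delta d\in\X$ satisfies
\[
\tilde F_3(z+\Delta d)\le\max\{\tilde F_3(z)-\kappa_1\Delta,\,0\},\qquad
\tilde F_i(z+\Delta d)\le\tilde F_i(z)+\kappa_2\Delta\quad(i=1,2).
\]
If $z$ belongs to a saturated list, then some member of the list satisfies the same bounds.

Let $x\in\Lambda$ be feasible. Start from the point given by~\eqref{eq:main} with a tolerance $\varepsilon'\le\eta_0$, and repeat this step. During the first $\varepsilon'/(\kappa_1\Delta)+1$ steps, the objectives exceed their values at $x$ by at most $\varepsilon'(1+\kappa_2/\kappa_1)+\kappa_2\Delta$. For small $\varepsilon'$ and $\eta$, this quantity is at most $\varepsilon$ and all these points remain in $\Lambda'$. The violation therefore reaches zero within that number of steps.
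\end{proof}

\begin{corollary}\label{cor:front}
Let Assumptions~\ref{ass:A} and~\ref{ass:C} hold. Suppose that $\Omega\ne\emptyset$, and that $\Lambda$ contains all Pareto optimal points and at least one point of $V^0$. Let $L^k_F$ be the set of feasible points of the list $L^k$ of Algorithm~\ref{alg:main}. Then
\[
\limsup_{k\to\infty}\ \sup_{x\in\Omega}\ \min_{z\in L^k_F}\ \max_i\,(f_i(z)-f_i(x))\le0 .
\]
Every vector of the Pareto front is the limit of a sequence $f(z^k)$ with $z^k\in L^k_F$. Every limit point of a sequence $z^k\in L^k_F$ is weakly Pareto optimal.

The same holds with Assumption~\ref{ass:B} in place of Assumption~\ref{ass:A}, if every Pareto optimal point is a limit of points with $c<0$.
\end{corollary}
\begin{proof}
Since $\Omega$ is compact, each $x\in\Omega$ satisfies $f(x^\star)\le f(x)$ for some Pareto optimal $x^\star$. Under Assumption~\ref{ass:A}, the first assertion thus follows from Lemma~\ref{lem:finite} and Theorem~\ref{thm:main}. Under Assumption~\ref{ass:B}, increase $\bar\ell$ slightly and approximate the set of Pareto optimal points by finitely many points of $\Lambda$ with $c<0$. At these points,~\eqref{eq:main} provides feasible members of the list once $\varepsilon$ is small.

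If $x^\star$ is Pareto optimal and $z^k\in L_F^k$ satisfies $f(z^k)\le f(x^\star)+o(1)$, then compactness gives $f(z^k)\to f(x^\star)$.

For the last assertion, it is understood under Assumption~\ref{ass:B} that $L^k_F$ retains only those feasible points that are nondominated for $f$. This is automatic under Assumption~\ref{ass:A}, and it does not affect the other assertions. If a feasible point were strictly better than a limit point of $z^k$, then by the first assertion some $z^k$ would be dominated within $L^k_F$, which is impossible.
\end{proof}

For $m=1$ and two constraints, one of them strongly convex, the corollary says that the best feasible value converges to the global minimum of a generic CDT problem.

\begin{remark}
Algorithm~\ref{alg:main} uses comparisons only. Its lists do not change if each component of $F$ is reported on an unknown strictly increasing scale. When $\Phi$ is the identity, genericity can be obtained almost surely by adding to each output an arbitrarily small random quadratic function whose coefficients have a density. The other hypotheses must then hold for the perturbed problem.
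\end{remark}

\section{Examples}\label{sec:examples}

In this section, $\Phi$ is the identity, $\X$ is a large ball, the directions are $\pm e_i$, and there is no search step. In the first three examples, $f_1(x)=\|x-e_1\|^2$ and $f_2(x)=\|x+e_1\|^2$.

\subsection{Duality gaps occur}

Let $c(x)=1-4x_1^2-2\sum_{i\ge2}x_i^2$. A feasible point satisfies $\|x\|^2\ge\frac12-x_1^2$. It follows that $\max\{f_1,f_2\}=1+\|x\|^2+2|x_1|$ has minimum $\frac32$ on $\Omega$. The minimizers are Pareto optimal, and have $(f,c)=(\frac32,\frac32,0)$.

The average of $(f,c)$ at the two points $\pm\frac35e_1$ is $(1.36,\,1.36,\,-0.44)$, which is smaller in every component. These Pareto optimal points therefore minimize no Lagrangian. The strict inequalities persist for nearby coefficients, so the same situation arises on instances covered by Corollary~\ref{cor:front}.

\subsection{Infeasible points are needed}

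Let $c(x)=4-(x_2-1)^2$, so that a point is feasible when $x_2\le-1$ or $x_2\ge3$. Start from a point with $x_2>3$, take $\Delta^0\le1$, and reject infeasible points, as the second phase of an extreme barrier method does. For these and all nearby coefficients, the list remains in $\{x_2\ge\frac52\}$.

Replacing $x_2$ by $-2$ keeps any such point feasible and lowers both objectives by at least $2$. So no member of the list ever approaches Pareto optimality. On almost all of the same instances, Algorithm~\ref{alg:main} finds the whole front from the same point and with the same steps.

\subsection{Genericity is needed}

Let $c(x)=1-x_2x_3$ and $V^0=\{0\}$. A coordinate step that leaves the first axis increases both objectives and does not change $c$. The list thus remains on this axis and never contains a feasible point. For fixed directions, an exceptional set cannot be avoided.

\subsection{The result fails with four objectives}

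\begin{theorem}\label{thm:four}
In $\R^4$, there is a nonempty open set of problems with four strongly convex quadratic objectives and one quadratic constraint that has the following property. For a suitable finite set $V^0$, all sufficiently small $\Delta^0$ and $h_{\max}=+\infty$, the feasible points produced by Algorithm~\ref{alg:main} with $F=(f,\sqrt h)$ and no search stay away from some vector of the Pareto front.
\end{theorem}
\begin{proof}
Put $x_0=1$, read indices modulo $5$, and define
\[
H(x)=\sum_{i=0}^4\big(\tfrac12x_ix_{i+2}-x_ix_{i+1}\big),\qquad
c(x)=H(x)-H(\one)-2(\|x\|^2-4),
\]
and $f_i(x)=x_i^2$ for $i=1,\dots,4$. Since $H$ is even in $(x_0,\dots,x_4)$, changing the signs of a set of coordinates has the same effect as changing those of its complement. Starting from $\one$, a change of one sign raises $H$ by $2$, a change of two adjacent signs raises it by $0$, and a change of two nonadjacent signs raises it by $6$. The function $c$ is strictly concave. It is therefore nonnegative on the cube $[-1,1]^4$, and vanishes there only at vertices.

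At $x=\one+\xi$, with $\xi_0=0$, changing the signs of $x_{k+2}$ and $x_{k+3}$ leaves $f$ unchanged and adds
\[
\xi_{k-1}-2\xi_k+\xi_{k+1}+O(\|\xi\|^2)
\]
to $c$. The five second differences sum to zero, and they all vanish only if $\xi=0$. So for small $\xi\ne0$, one of these changes decreases $c$. A slight contraction towards the origin then decreases all five outputs. By compactness, there are a small $\rho>0$ and a finite set $V^0$, at distance more than $2\rho$ from $\one$, such that every point of the shell $\rho\le\|x-\one\|\le2\rho$ is strictly dominated for $(f,c)$ by a member of $V^0$.

Now add $\epsilon(3-x_1-x_2-x_3-x_4)$ to $c$, with $\epsilon>0$ small. The shell remains strictly dominated, $c(\one)$ becomes negative, and $c>0$ at all points of the cube with $\|x-\one\|\ge\rho$. Consequently,
\[
\max\big\{c(x),\ \max_i(f_i(x)-f_i(\one))\big\}>0
\qquad\text{for all }x\in\X\text{ with }\|x-\one\|\ge\rho .
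\]
These properties are strict inequalities on compact sets. They persist for all nearby coefficients, including an open set for which the objectives are strongly convex.

No point of the shell can enter the list. If $\Delta^0<\rho$, no poll can cross the shell. The objective vectors of the feasible members of the list therefore stay at a positive distance from $\{y:y\le f(\one)\}$. Since $\one$ is feasible, this set contains a vector of the Pareto front.
\end{proof}

\section{Discussion}

On the problems considered here, the benefit of keeping infeasible points is global optimality. One additional coordinate in the dominance test suffices to remove every spurious limit of the list, although the feasible problem has spurious local fronts and its Lagrangian relaxation may be inexact. Lemma~\ref{lem:three} plays for three generic quadratic functions the role that convexity of the joint range plays for two. This gives a rigorous instance of the behaviour reported in~\cite{BLS22}, without implying that their engineering problems have this structure.

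Three questions remain open. The first concerns three objectives with one constraint, which lies between Corollary~\ref{cor:front} and Theorem~\ref{thm:four}. The second is to bound $\eta$ in Theorem~\ref{thm:main}, since the compactness argument gives no evaluation complexity. The third is to find a rule for lowering $h_{\max}$ that preserves the guarantee.

\paragraph{Note on Corollary~\ref{cor:front}.}
Under Assumption~\ref{ass:B}, the assertion that every limit point is weakly Pareto optimal is narrower than its wording suggests. It holds for the feasible members of the list that are nondominated for $f$, as specified in the proof, and not for all feasible members. All other assertions, and the whole corollary under Assumption~\ref{ass:A}, hold as stated.

\end{document}
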